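# The Price of Temporal Repetition in Energy-Constrained Dynamic Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic flow is temporally repeated if it uses each of its paths at a constant rate for as long as the deadline permits. Such flows underlie the approximation schemes of Fekete, Hall, Köhler, and Kröller for networks with limited batteries. We determine how much they can lose against an optimal fractional flow. For one commodity they always deliver half of the optimum, for any time horizon, transit times, and energy costs, and one half is best possible. For $k$ commodities the worst-case fraction is exactly $1/(k+1)$. More precisely, each commodity $i$ can be guaranteed a fraction $r_i$ of its flow if and only if $\sum_i r_i/(1-r_i)\leqslant 1$. With uniform transit times, $n$ nodes, and any number of commodities, the worst-case fraction is $\Theta(1/\log n)$. With uniform transit times, one commodity, and a horizon $T>\lambda n$, $\lambda\geqslant2$, it is $1-\frac1\lambda+\frac1{4\lambda^2}+O(\lambda^{-3})$.

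## 1 Introduction

**Repeated Flows and Our Results:** The simplest way to run a network until a deadline is to fix some routes and feed each of them at a constant rate. Ford and Fulkerson [6] showed that such a *temporally repeated* flow is optimal if there is one commodity and bandwidth is the only scarce resource. This is convenient for sensor networks, whose nodes have no room for long schedules.

Sensor nodes also run on batteries. Fekete, Hall, Köhler, and Kröller [4] model this by the *maximum energy-constrained dynamic flow problem* (ECDF). For one commodity and uniform transit times they prove two facts about repetition. It may deliver only $3/4$ of the optimum [4, Lemma 3]. It delivers at least $1-1/\lambda$ of the optimum if $T>\lambda n$ and $\lambda\geqslant 2$ [4, Lemma 4]. Their centralized and distributed approximation schemes both rest on the second fact.

This leaves open how good that guarantee is, and whether any constant fraction can be guaranteed for short horizons, for general transit times, or for the multi-commodity variant of [4, Section 6]. We prove the following for fractional flows.

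- With $k$ commodities, temporally repeated flows achieve $1/(k+1)$ of the optimum, for all horizons, transit times, and energy costs (Theorem 4). No constraint is relaxed.
- This is tight for every $k$, even with unit transit times and bandwidths. We also find all vectors of fractions that can be guaranteed to the individual commodities (Theorems 2 and 4).
- With uniform transit times and an unrestricted number of commodities, the worst-case fraction is $\Theta(1/\log n)$ (Theorems 2 and 5).
- With one commodity and uniform transit times, the fraction $1/2$ is tight even if $T>n$. For $T>\lambda n$, $\lambda\geqslant2$, the guarantee of [4] can be raised by $\frac1{4\lambda^2}+O(\lambda^{-3})$ and no further (Theorems 1 and 6).
- For short horizons, finding the best temporally repeated flow on simple paths is NP-hard (Theorem 3). One that delivers $(1-\varepsilon)/(k+1)$ of the optimum can be found in polynomial time (Corollary 1).

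After a review of earlier work, Section 2 fixes the notation. Section 3 contains the negative results. Section 4 proves the matching guarantees for arbitrary horizons, and Section 5 treats long horizons. Section 6 covers some variants of the model.

**Flows over time:** A single cost budget already makes dynamic flows NP-hard (Klinz and Woeginger [11]), and even PP-hard on a fixed graph (Kamiyama [10]). Fleischer and Skutella [5] average a dynamic flow over time and repeat the resulting static flow. This preserves demands and costs for any number of commodities, but doubles the horizon. We keep the horizon and give up flow value instead, and then the number of commodities matters.

For long horizons, Bellmore and Vemuganti [1] bound the additive loss of repeated multi-commodity flows. Schlöter and Weismantel [13] study minimum-cost flows that are repeated during part of the horizon. Chen et al. [3] show that repetition is suboptimal and hard to optimize for generalized flows. One of their reductions exploits long simple paths, as does our Theorem 3.

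The closest work in method is that of Gottschalk et al. [8]. They bound the loss of repeated *robust* flows by passing between the dual programs of the repeated and the general problem, and they give examples with logarithmic loss. Our guarantees follow the same plan. The dual solution in Lemma 3 generalizes the distance-label cut of Ford and Fulkerson [6].

**Wireless Sensor Networks:** Energy-aware routing is often based on a single static flow, as in the maximum lifetime routing of Chang and Tassiulas [2]. Fekete et al. [4] observe that giving such a flow a $1/T$ share of each battery per round can lose a factor of order $n$. Theorem 4 shows that, for one commodity, a static flow loses at most a factor of two if each path is charged only for the rounds in which it is used.

## 2 Problem and Definitions

We use the model of [4], with $k$ commodities. The network is an undirected graph $G=(V,E)$ with $n$ nodes. An edge $e$ has a finite *bandwidth* $u_e>0$ and a *transit time* $\tau_e\in\mathbb N$. A node $v$ has a *battery* $C_v\in(0,\infty]$. Moving one unit over $e$ costs the sender $c^{\mathrm s}_e\geqslant0$ and the receiver $c^{\mathrm r}_e\geqslant0$. The rounds are $0,\dots,T$, and we write $H:=T+1$.

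Commodity $i$ has a source $s_i$ and a sink $t_i\neq s_i$. Let $\mathcal P_i$ be the set of simple $s_i$-$t_i$-paths $P$ with transit time $\tau(P)\leqslant T$, and let $\mathcal P$ be the disjoint union of these sets. A path $P$ can be started in $\varrho(P):=H-\tau(P)$ rounds. We write $\tau_e(P)$ for the transit time of the part of $P$ before its edge $e$.

A *flow* $x$ sends $x_P(\theta)\geqslant0$ units into $P$ in round $\theta\in\{0,\dots,\varrho(P)-1\}$; for other $\theta$ we set $x_P(\theta)=0$. Let $|x|_i$ be the amount of commodity $i$ that it delivers, and let $|x|=\sum_i|x|_i$ be its *value*. An *arc* is an edge with an orientation. The *arc total* $f^i_{vw}(x)$ is the amount of commodity $i$ that crosses from $v$ to $w$ in all rounds together. The flow is *feasible* if

$$\sum_{P\ni e}x_P(\theta-\tau_e(P))\leqslant u_e\qquad\forall e\in E,\ \theta=0,\dots,T,\tag{1}$$

$$\sum_{i}\sum_{e=\{v,w\}}\big(c^{\mathrm s}_ef^i_{vw}(x)+c^{\mathrm r}_ef^i_{wv}(x)\big)\leqslant C_v\qquad\forall v\in V.\tag{2}$$

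**Temporally repeated flows:** A temporally repeated ("TR") flow is given by rates $y_P\geqslant0$. It sends $y_P$ units into $P$ in each of the $\varrho(P)$ possible rounds, so $|y|=\sum_P\varrho(P)y_P$. We call it *static* if

$$\sum_{P\ni e}y_P\leqslant u_e\qquad\forall e\in E.\tag{3}$$

Condition (3) implies (1). The converse may fail, because two paths can use an edge during disjoint periods.

Let $\mathrm{STR}\leqslant\mathrm{TR}\leqslant\mathrm{OPT}$ be the maximum values of a feasible static TR flow, a feasible TR flow, and an arbitrary feasible flow. For $k=1$, $\mathrm{STR}$ is the value of the linear program (5)–(8) in [4]. Our examples bound $\mathrm{TR}$ from above, while Theorems 4 and 6 bound $\mathrm{STR}$ from below.

Transit times are *uniform* if they all equal 1. In the *trivial* energy model $c^{\mathrm s}_e=1$ and $c^{\mathrm r}_e=0$, so a battery limits the total flow that its node sends. An instance is *plain* if it has uniform transit times, unit bandwidths, and the trivial energy model.

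## 3 Gaps and Complexity

We start with one commodity. Our network has shortcuts with small batteries. An optimal flow saves them for the first and last rounds, whereas a TR flow has to pay for them throughout.

**Theorem 1.** *Let $\lambda\geqslant1$, $\ell=1/\lambda$, and $\varepsilon>0$. There is a plain instance with one commodity, $T>\lambda n$, and*

$$\frac{\mathrm{TR}}{\mathrm{OPT}}\leqslant\frac{1-\ell+\sqrt{(1-\ell)^2+\ell^2}}2+\varepsilon .$$

*For $\lambda=1$ the right-hand side is $\frac12+\varepsilon$.*

*Proof.* Let $q$ be a large integer, $h=q^2$, and $Q=\{0,q,2q,\dots,h\}$. Take a path

$$a_0,a_1,\dots,a_h,\ b_h,\dots,b_1,b_0,$$

a source $s$, and a sink $t$. For each $p\in Q$ add a relay $a'_p$ adjacent to $s$ and $a_p$, and a relay $b'_p$ adjacent to $b_p$ and $t$. Relays with $p>0$ have battery $q$, and all other batteries are infinite. Thus $n=2h+2q+6$. Set $T=\lfloor\lambda n\rfloor+1$ and $m=T-2h-4\geqslant1$.

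A simple $s$-$t$-path $P$ is determined by its relays $a'_p$ and $b'_{p'}$. It has $2h+5-p-p'$ edges, so

$$\varrho(P)=m+p+p'.$$

Say that flow has *phase* $j$ if it enters the middle edge $a_hb_h$ in round $h+2+j$. The phases available to $P$ are $-p,\dots,m-1+p'$.

For each $j\in\{-h,\dots,m-1+h\}$, send one unit in phase $j$, using the smallest $p,p'\in Q$ that allow this phase. Each finite battery then serves exactly $q$ units. The round in which a unit enters an edge is its phase plus a constant depending only on the edge, so (1) holds. Hence $\mathrm{OPT}\geqslant m+2h=T-4$.

Now let $y$ be a feasible TR flow. Every path uses phase 0, so $\sum_Py_P\leqslant1$. Multiply the battery constraints of $a'_p$ and $b'_p$ by $p$, for $p>0$, and add them up. This gives

$$\sum_Py_P\,\varrho(P)\,(\varrho(P)-m)\leqslant2q\sum_{p\in Q}p=h(h+q).$$

By the Cauchy–Schwarz inequality,

$$|y|^2\leqslant\Big(\sum_Py_P\Big)\Big(\sum_Py_P\varrho(P)^2\Big)\leqslant m|y|+h(h+q).$$

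So $|y|\leqslant\frac12\big(m+\sqrt{m^2+4h(h+q)}\big)$. As $q\to\infty$, we have $m/T\to1-\ell$ and $4h(h+q)/T^2\to\ell^2$, and the claim follows. $\square$

For several commodities we nest such networks at very different time scales. An optimal flow hardly notices the other commodities. A TR flow must share the bandwidth among all of them, because they all meet in phase 0.

**Lemma 1.** *Let $M\geqslant3$ be an integer and $r_1,\dots,r_k\in(0,\frac12]$. There is a plain instance with $k$ commodities and $O(k^2M^{2k})$ nodes that has the following properties.*

*(i) Some feasible flow $x$ has $|x|_i\geqslant(1-\frac1{M-1})M^k$ for all $i$.*

*(ii) For every feasible TR flow $y$ there are $\beta_i\geqslant0$ with $\sum_i\beta_i\leqslant1$ and*

$$|y|_i/M^k\leqslant(1-r_i)^2\beta_i+r_i^2+3M^{-i}\qquad\text{for all }i.$$

*Proof.* Put $h_i=\lceil r_iM^i\rceil-1\geqslant0$ and $m_i=M^i-2h_i\geqslant1$. Let $D=4(k+1)M^k$ and $T=2D$.

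*The network.* A *1-segment* is a single edge. An *$(i+1)$-segment* is a path made of $M$ many $i$-segments, with $M^i$ further edges between any two consecutive ones. By induction, an $i$-segment has at most $iM^i$ edges. The *backbone* is one $k$-segment, with nodes numbered $0,1,2,\dots$ from left to right. It contains $M^{k-i}$ many $i$-segments, any two at distance at least $M^i$. Each of them contains $M^{i-1}$ many 1-segments.

The terminals are $2k$ new nodes. For every $i$, every $i$-segment with end nodes $a<b$, and every *index* $p\in\{0,\dots,h_i\}$, we add two paths with new inner nodes:

- a *feeder* from $s_i$ to $a$ with $D+a-p$ edges;
- a *drain* from $b$ to $t_i$ with $D-b-(m_i-1)-p$ edges.

Their inner nodes have battery 1 if $p>0$. All other batteries are infinite. There are at most $2kM^k$ feeders and drains, each with between $3D/4$ and $2D$ edges. This proves the size bound.

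*The paths.* Three feeders or drains together are longer than $T$. So a path $P\in\mathcal P_i$ consists of a feeder of commodity $i$, a piece of the backbone, and a drain of commodity $i$. Let the feeder have index $p$ and end at $a$, and let the drain have index $p'$ and start at $b$.

If the drain's segment were to the left of the feeder's, then $a-b\geqslant M^i$ and

$$\tau(P)=T+2(a-b)-(m_i-1+p+p')>T.$$

Hence $P$ runs from left to right and contains the whole segment of its feeder. Adding up the lengths gives $\varrho(P)=m_i+p+p'$.

Say that flow has *phase* $j$ if it is at backbone node $v$ in round $D+v+j$. The phase is constant along the backbone. The phases available to $P$ are $-p,\dots,m_i-1+p'$.

*Proof of (i).* Let $I_i=\{-h_i,\dots,m_i-1+h_i\}$, a set of size $M^i$. For every $i$-segment and every $j\in I_i\setminus(I_1\cup\dots\cup I_{i-1})$, send one unit of commodity $i$ in phase $j$. Use this segment's feeder of index $\max\{-j,0\}$ and its drain of index $\max\{j-m_i+1,0\}$.

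Different commodities use different phases, and different $i$-segments are disjoint. So every edge carries at most one unit per phase, hence per round. A feeder or drain of positive index carries at most one unit in total. The flow is therefore feasible, and

$$|x|_i\geqslant M^{k-i}\Big(M^i-\sum_{1\leqslant i'<i}M^{i'}\Big)\geqslant\Big(1-\frac1{M-1}\Big)M^k.$$

*Proof of (ii).* Let $\beta_i=M^{i-k}\sum_{P\in\mathcal P_i}y_P$. Every path in $\mathcal P_i$ uses at least $M^{i-1}$ of the $M^{k-1}$ many 1-segments in phase 0. Adding the constraints (1) for these edges and this phase gives $\sum_i\beta_i\leqslant1$.

Fix $i$, and write $w=M^i$ and $h=h_i$. Weighting the battery constraints of its feeders and drains by their indices gives

$$\sum_{P\in\mathcal P_i}y_P\,\varrho(P)(\varrho(P)-m_i)\leqslant M^{k-i}h(h+1).$$

Since $m_i=w-2h$, the inequality $(\varrho-(w-h))^2\geqslant0$ can be written as

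$$w\varrho\leqslant(w-h)^2+\varrho(\varrho-m_i).$$

Apply it to $\varrho=\varrho(P)$, multiply by $y_P$, sum over $\mathcal P_i$, and divide by $wM^k=w^2M^{k-i}$. The result is

$$|y|_i/M^k\leqslant(1-h/w)^2\beta_i+h(h+1)/w^2.$$

Finally, $r_i-1/w\leqslant h/w<r_i$. Thus $(1-h/w)^2\leqslant(1-r_i)^2+2/w$ and $h(h+1)/w^2\leqslant r_i^2+1/w$. $\square$

**Theorem 2.** *For every $k\geqslant1$, the following hold for plain instances with $k$ commodities.*

*(a) For every $\varepsilon>0$ there is an instance with $\mathrm{TR}/\mathrm{OPT}\leqslant\frac1{k+1}+\varepsilon$.*

*(b) There is an instance with $2^{O(k)}$ nodes and $\mathrm{TR}/\mathrm{OPT}\leqslant3/k$.*

*(c) Let $r_1,\dots,r_k\in(0,1)$ with $\sum_ir_i/(1-r_i)>1$. There is an instance with a feasible flow $x$ such that no feasible TR flow $y$ has $|y|_i\geqslant r_i|x|_i$ for all $i$.*

*Proof.* Apply Lemma 1 with all parameters equal to $1/(k+1)$. Then

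$$\frac{\mathrm{TR}}{M^k}\leqslant\frac{k^2+k}{(k+1)^2}+\frac3{M-1}=\frac k{k+1}+\frac3{M-1},\qquad\frac{\mathrm{OPT}}{M^k}\geqslant k\Big(1-\frac1{M-1}\Big).$$

Letting $M\to\infty$ gives (a), and $M=4$ gives (b).

For (c), apply Lemma 1 with the parameters $\min\{r_i,\frac12\}$ and large $M$. Take $x$ from part (i), and suppose that $y$ exists. If some $r_i>\frac12$, then part (ii) gives $|y|_i/M^k\leqslant\frac12+\frac3M$, which is too small. Otherwise, for all $i$,

$$r_i\leqslant(1-r_i)^2\beta_i+r_i^2+O(1/M).$$

So $\beta_i\geqslant r_i/(1-r_i)-O(1/M)$, which contradicts $\sum_i\beta_i\leqslant1$ for large $M$. $\square$

For uniform transit times and $T>2n$ we have $\mathrm{TR}=\mathrm{STR}$, because every path through an edge uses it in round $n$. This is the setting in which [4, Lemma 2] computes $\mathrm{TR}$ in polynomial time. Some restriction on the horizon is necessary unless P = NP.

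**Theorem 3.** *Computing $\mathrm{TR}$ is NP-hard for one commodity, uniform transit times, the trivial energy model, one finite battery, and $T<n$.*

*Proof.* Let $G_0$ be a connected graph with $N$ nodes, and let $s\neq a$ be two of them. It is NP-hard to decide whether $G_0$ has a Hamiltonian $s$-$a$-path. We may assume that the distance $d$ from $s$ to $a$ is less than $N-1$.

Add an edge $ab$, a fast route $(b,g,t)$, and a slow route $(b,g',g'',t)$, using five new nodes. The edge $ab$ has bandwidth 1, and all other edges have bandwidth 2. The only finite battery is $C_g=1$, and $T=N+2$.

A path with $j$ edges in $G_0$ enters $ab$ in rounds $j,\dots,N-1$ if it is fast, and in rounds $j,\dots,N-2$ if it is slow. So a flow of value $N-d$ must saturate $ab$ in all rounds $d,\dots,N-1$. For a TR flow, saturation in round $N-1$ means that the fast paths have total rate 1. Since $C_g=1$, those with positive rate have $\varrho(P)=1$. Thus they have $j=N-1$ and contain a Hamiltonian $s$-$a$-path.

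Conversely, continue a Hamiltonian path by the fast route and a shortest path by the slow route. Using both at rate 1 is feasible and has value $N-d$. $\square$

## 4 Guarantees for Arbitrary Horizons

We now show that the examples of Theorem 2 are the worst possible. The next two lemmas concern one commodity, with terminals $s,t$ and path set $\mathcal P$.

A *price system* consists of numbers $\pi_e\geqslant0$ on the edges and $\mu_{vw}\geqslant0$ on the arcs such that

$$\pi(P)\geqslant\varrho(P)\,(1-\mu(P))\qquad\forall P\in\mathcal P.\tag{4}$$

Here $\pi(P)$ and $\mu(P)$ are sums along $P$. An *$(\alpha,R)$-cut* for $(\pi,\mu)$ is a family of measurable functions $z_e:[0,H)\to\mathbb R_{\geqslant0}$ with

$$\int_0^Hz_e(\theta)\,d\theta\leqslant\alpha\pi_e\qquad\forall e\in E,\tag{5}$$

$$\mu(P)+\sum_{e\in P}z_e(\theta+\tau_e(P))\geqslant R\qquad\forall P\in\mathcal P,\ \theta\in[0,\varrho(P)).\tag{6}$$

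Note that $\theta$ is a real number here.

**Lemma 2.** *Let $\alpha,R>0$, and suppose that every price system has an $(\alpha,R)$-cut. Then for every flow $x$ satisfying (1) there is a TR flow $y$ with $|y|\geqslant R|x|$ and*

$$\sum_{P\ni e}y_P\leqslant\alpha u_e\ \text{ for all edges},\qquad f_{vw}(y)\leqslant f_{vw}(x)\ \text{ for all arcs}.\tag{7}$$

*Proof.* Consider the linear program that maximizes $\sum_P\varrho(P)y_P$ subject to (7) and $y\geqslant0$. We have $f_{vw}(y)=\sum_{P\ni vw}\varrho(P)y_P$, so its dual solutions are exactly the price systems. By strong duality, it suffices to show that each of them satisfies

$$R|x|\leqslant\sum_{vw}\mu_{vw}f_{vw}(x)+\alpha\sum_eu_e\pi_e.\tag{8}$$

Take an $(\alpha,R)$-cut. Multiply (6) by $x_P(\lfloor\theta\rfloor)$, integrate over $\theta\in[0,\varrho(P))$, and sum over $P$. As transit times are integers, this gives

$$R|x|\leqslant\sum_{vw}\mu_{vw}f_{vw}(x)+\sum_e\int_0^Hz_e(\theta)\sum_{P\ni e}x_P(\lfloor\theta\rfloor-\tau_e(P))\,d\theta .$$

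Now (1) and (5) yield (8). $\square$

To construct a cut, we read the bandwidth price $\pi_e$ as an additional delay on $e$. We then record the cheapest energy price at which each node can be reached by each time.

**Lemma 3.** *For every $R\in(0,1)$, every price system has an $(\frac R{1-R},R)$-cut.*

*Proof.* Let $\Delta_e=\pi_e/(1-R)$. For $v\in V$ and $\theta\in\mathbb R$ define

$$\varphi_v(\theta)=\min\Big(\{R\}\cup\{\mu(W):W\text{ is an $s$-$v$-walk with }\tau(W)+\Delta(W)\leqslant\theta\}\Big).$$

All weights are nonnegative, so it suffices to consider simple paths $W$. Each $\varphi_v$ is a nonincreasing step function with values in $[0,R]$. Moreover, $\varphi_s(\theta)=0$ for $\theta\geqslant0$.

We claim that $\varphi_t(\theta)=R$ for $\theta<H$. Otherwise some simple $s$-$t$-path $W$ has $\mu(W)<R$ and $\tau(W)+\Delta(W)<H$. Then $W\in\mathcal P$ and

$$\pi(W)<(1-R)\varrho(W)<(1-\mu(W))\varrho(W),$$

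contradicting (4).

For an edge $e=\{v,w\}$ put

$$\psi_e=\min\{\varphi_v,\varphi_w\},\qquad z_e(\theta)=\psi_e(\theta-\Delta_e)-\psi_e(\theta)\geqslant0.$$

Condition (5) holds because

$$\int_0^Hz_e=\int_{-\Delta_e}^0\psi_e-\int_{H-\Delta_e}^H\psi_e\leqslant R\Delta_e=\frac R{1-R}\,\pi_e .$$

Next we show that both orientations $vw$ of $e$ satisfy

$$\varphi_w(\theta+\tau_e)-\varphi_v(\theta)\leqslant\mu_{vw}+z_e(\theta).\tag{9}$$

If $\varphi_w(\theta)\leqslant\varphi_v(\theta)$, the left-hand side is at most 0. So assume $\psi_e(\theta)=\varphi_v(\theta)$. Extending a walk by the arc $vw$ shows that

$$\varphi_w(\theta+\tau_e)\leqslant\varphi_v(\theta-\Delta_e)+\mu_{vw},$$

and this is trivially true if $\varphi_v(\theta-\Delta_e)=R$. By monotonicity, also $\varphi_w(\theta+\tau_e)\leqslant\varphi_w(\theta-\Delta_e)$. Together these give $\varphi_w(\theta+\tau_e)\leqslant\psi_e(\theta-\Delta_e)+\mu_{vw}$, which is (9).

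Finally, let $P\in\mathcal P$ and $\theta\in[0,\varrho(P))$. Add up (9) along $P$, using the time $\theta+\tau_e(P)$ on edge $e$. The left-hand sides telescope to $\varphi_t(\theta+\tau(P))-\varphi_s(\theta)=R$. This proves (6). $\square$

**Theorem 4.** *Let $x$ be a feasible flow in any instance with $k$ commodities. Let $r_1,\dots,r_k\in(0,1)$ satisfy*

$$\sum_{i=1}^k\frac{r_i}{1-r_i}\leqslant1.$$

*Then there is a feasible static TR flow $y$ with $|y|_i\geqslant r_i|x|_i$ and $f^i_{vw}(y)\leqslant f^i_{vw}(x)$ for all commodities and arcs. In particular, $\mathrm{STR}\geqslant\mathrm{OPT}/(k+1)$.*

*Proof.* Apply Lemmas 2 and 3 to commodity $i$ of $x$, with $R=r_i$. The resulting rates use at most $u_er_i/(1-r_i)$ of each edge $e$. So the rates of all commodities together satisfy (3), and hence (1). No arc total increases, so (2) holds as well. For the last statement take $r_i=1/(k+1)$. $\square$

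For many commodities it is better to average the flow on each path, as in [4, Lemma 4]. The result need not be static. It matches Theorem 2(b) up to a constant factor.

**Theorem 5.** *For uniform transit times and any number of commodities, $\mathrm{TR}\geqslant\mathrm{OPT}/(1+2\ln(2n))$.*

*Proof.* Let $x$ be optimal, and put $y_P=\sum_\theta x_P(\theta)/\varrho(P)$. This preserves the value and all arc totals. Fix an edge $e$ and a round $\theta$. A unit of $x$ that enters $e$ in round $\theta'$ along $P$ contributes $1/\varrho(P)$ to the load of $y$ on $e$ in round $\theta$, provided that $P$ can enter $e$ in round $\theta$. Otherwise it contributes nothing.

In the first case $\varrho(P)\geqslant|\theta-\theta'|+1$ and $\varrho(P)\geqslant H-n$. So the load is at most

$$u_e\sum_{\theta'=0}^{T}\frac1{\max\{|\theta-\theta'|+1,\ H-n\}}.$$

The sum is at most 2 if $H\geqslant2n$, and always at most $1+2\ln H$. Hence $y/(1+2\ln(2n))$ is feasible. $\square$

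**Corollary 1.** *For rational input, arbitrary transit times, and $\varepsilon\in(0,1)$, a feasible static TR flow of value at least $\frac{1-\varepsilon}{k+1}\mathrm{OPT}$ can be found in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* By Theorem 4, it suffices to approximate $\mathrm{STR}$. This is the value of a packing program with the at most $|E|+n$ constraints (2) and (3). We use two known results.

- The method of Garg and Könemann [7], in the form of [4, Theorem 5], solves a packing program within a factor $\Lambda(1-\varepsilon)^{-2}$. It needs an oracle that returns a column whose ratio of dual weight to profit is within a factor $\Lambda$ of the minimum. The number of calls is polynomial in $1/\varepsilon$ and the number of constraints.
- For nonnegative arc lengths, a shortest path subject to a bound on its transit time can be $(1+\varepsilon)$-approximated in fully polynomial time, with the bound met exactly [9,12].

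Our oracle has to minimize $\mu(P)+\pi(P)/\varrho(P)$. Here $\mu_{vw}=c^{\mathrm s}_e\mu_v+c^{\mathrm r}_e\mu_w$ for $e=\{v,w\}$, and $\pi_e,\mu_v$ are the current dual weights. For each commodity and each $\gamma=(1+\varepsilon)^j\leqslant H$, $j=0,1,\dots$, approximate the shortest path for the lengths $\mu+\pi/\gamma$ subject to $\tau(P)\leqslant H-\gamma$. Return the best path found.

The length of each candidate is at least its ratio. If $P^*$ minimizes the ratio, some $\gamma$ has $\gamma\leqslant\varrho(P^*)<(1+\varepsilon)\gamma$, and then the length of $P^*$ is at most $1+\varepsilon$ times its ratio. So $\Lambda=(1+\varepsilon)^2$, and rescaling $\varepsilon$ completes the proof. $\square$

## 5 Guarantees for Long Horizons

We return to one commodity. In terms of Lemma 2, the guarantee $1-1/\lambda$ of [4] comes from spreading each price evenly, $z_e=\pi_e/H$. Some edges need no weight in the first or last rounds, and we move their weight to the remaining rounds.

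**Theorem 6.** *Consider one commodity, and let $0<\ell\leqslant\frac12$. If every simple $s$-$t$-path has transit time at most $\ell H$, then*

$$\mathrm{STR}\geqslant\frac{3-\ell-\sqrt{1+2\ell}}2\,\mathrm{OPT}.$$

*Proof.* Let $R$ be the stated factor and $\kappa=1-R$. Then $\kappa-\ell/2=(\sqrt{1+2\ell}-1)/2$, which gives

$$\ell/2\leqslant\kappa\leqslant\ell\qquad\text{and}\qquad R=1-\ell+(\kappa-\ell/2)^2.\tag{10}$$

By Lemma 2, it suffices to find a $(1,R)$-cut for a given price system. We may assume that $G$ is connected.

Write $\bar\pi=\pi/H$ and $\bar\tau=\tau/H$. Every simple $s$-$t$-path $P$ lies in $\mathcal P$, and (4) reads

$$\bar\pi(P)+\mu(P)\geqslant1-\bar\tau(P)+\bar\tau(P)\mu(P).\tag{11}$$

Let $d_v$ be the distance from $s$ to $v$ for the arc lengths $\bar\pi+\mu+\bar\tau$. By (11), $d_t\geqslant1$. For $e=\{v,w\}$ put $\delta_e=\min\{d_v,d_w\}$.

*The cut.* Write $(\cdot)_+$ for the positive part. Define

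$$B(\eta)=(\kappa-\eta)_++(\eta-R)_+\quad\text{for }\eta\in[0,1],$$

and $B(\eta)=0$ for $\eta>1$. In the $(\xi,\eta)$-plane, let $\omega(\xi,\eta)=1+B(\eta)$ on the *strip* $|\eta-\xi|\leqslant R$, and let $\omega=0$ elsewhere. For fixed $\eta\geqslant0$, the strip contains points $\xi\in[0,1]$ of measure at most $1-B(\eta)$. So $\int_0^1\omega(\xi,\eta)\,d\xi\leqslant1$. Therefore

$$z_e(\theta)=\int_{\delta_e}^{\delta_e+\bar\pi_e}\omega(\theta/H,\eta)\,d\eta$$

satisfies (5) with $\alpha=1$.

To check (6), fix $P$ and $\theta\in[0,\varrho(P))$. We may assume $\mu(P)\leqslant1$. We trace a continuous curve starting at $(\theta/H,0)$. For each arc $vw$ of $P$, with underlying edge $e$, it makes five moves:

1. it drops vertically from height $d_v$ to $\delta_e$;
2. it rises vertically by $\bar\pi_e$;
3. it rises vertically by $\mu_{vw}$;
4. it moves diagonally by $(\bar\tau_e,\bar\tau_e)$;
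5. it drops vertically to height $d_w$.

The last move is indeed a drop. This follows from the triangle inequality if $\delta_e=d_v$, and is clear if $\delta_e=d_w$. The sum in (6) is the integral of $\omega$ over the moves of type 2. We have $\eta-\xi\leqslant0$ at the start of the curve and $\eta-\xi\geqslant0$ at its end.

*Case 1: the curve leaves the strip.* Then $\eta-\xi$ passes upward through all of $[-R,0]$ or all of $[0,R]$. Only moves of types 2 and 3 increase $\eta-\xi$. So these moves have total length at least $R$ inside the strip, where $\omega\geqslant1$. This gives (6).

*Case 2: the curve stays in the strip.* Let $\sigma=\bar\tau(P)+\mu(P)$ and $c=(\kappa-\sigma/2)_+$. The curve climbs from height 0 to height at least 1. So the moves of type 2 cover a set $A\subseteq[0,1]$ of heights whose complement has measure at most $\sigma$. Since $\kappa\leqslant\frac12$, the region under $B$ consists of two triangles of width and height $\kappa$. Hence

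$$\int_AB\geqslant\int_0^1\min\{B,c\}-\sigma c=2\kappa c-c^2-\sigma c=c^2.$$

The left-hand side of (6) is thus at least $\mu(P)+\bar\pi(P)+c^2$. By (11), this is at least $g(\bar\tau(P),\mu(P))$, where

$$g(a,b)=1-a+ab+\Big(\kappa-\frac{a+b}2\Big)_+^2 .$$

For $b\leqslant1$, the function $g$ is nonincreasing in $a$. The derivative of $g(\ell,b)$ in $b\geqslant0$ is at least $\ell-\kappa\geqslant0$. So $g(\bar\tau(P),\mu(P))\geqslant g(\ell,0)$, and $g(\ell,0)=R$ by (10). $\square$

**Corollary 2.** *Let $\rho(\lambda)$ be the infimum of $\mathrm{TR}/\mathrm{OPT}$ over all instances with one commodity, uniform transit times, $\mathrm{OPT}>0$, and $T>\lambda n$. Then $\rho(\lambda)=\frac12$ for $0\leqslant\lambda\leqslant1$. For $\lambda\geqslant2$,*

$$\frac{\lambda-1}{4\lambda^3}\ \leqslant\ \rho(\lambda)-\frac{\lambda-1}\lambda\ \leqslant\ \frac1{4\lambda(\lambda-1)} .$$

*Proof.* The first claim follows from Theorems 1 and 4. For the second, let $\ell=1/\lambda$. Every simple path has transit time less than $n<\ell H$. The lower bound follows from Theorem 6 and $\sqrt{1+2\ell}\leqslant1+\ell-\ell^2/2+\ell^3/2$. The upper bound follows from Theorem 1 and $\sqrt{(1-\ell)^2+\ell^2}\leqslant1-\ell+\frac{\ell^2}{2(1-\ell)}$. $\square$

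## 6 Extensions

**Costs and directed networks:** The flow in Theorem 4 increases no arc total. So it also obeys every budget with nonnegative arc costs that $x$ obeys. Lemmas 2 and 3 hold for directed networks with the same proofs, using directed walks. In particular, every dynamic $s$-$t$-flow can be replaced by a TR flow with the same deadline, at least half the value, and no larger cost.

**Fairness:** Suppose the objective is $\min_i|x|_i$. Theorem 4 still guarantees the fraction $1/(k+1)$, as it treats each commodity separately. The instances of Theorem 2(a) show that this is tight. There, each commodity can receive almost $M^k$ units, while a TR flow delivers at most $(\frac1{k+1}+o(1))M^k$ on average as $M\to\infty$.

**Networks without batteries:** If all batteries are infinite, the worst-case value of $\mathrm{TR}/\mathrm{OPT}$ for $k$ commodities is exactly $1/k$. For the guarantee, multiply the rates from Lemmas 2 and 3 by $(1-R)/(kR)$ and let $R\to0$. For the example, use Lemma 1 with $r_i=M^{-k}$ and let $M\to\infty$; then all $h_i=0$, so no finite battery occurs. In the worst case, batteries therefore cost exactly as much as one more commodity.

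## 7 Conclusion and Open Problems

Under energy constraints, temporally repeated flows guarantee exactly $1/(k+1)$ of the optimum for $k$ commodities. For one commodity, uniform transit times, and long horizons, the guarantee of Fekete et al. is tight to first order, and we have found its second-order term.

We have not determined $\rho(\lambda)$ exactly for any $\lambda>1$. In particular, we do not know whether $\rho(\lambda)>\frac12$ for all $\lambda\in(1,2)$.

Our multi-commodity examples use distinct sinks. In a sensor network, several sources often report to one base station, and each must receive a fair share. Theorem 4 guarantees each of $k$ sources the fraction $1/(k+1)$ of its flow. We do not know whether this is tight for $k\geqslant2$.
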